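# Regret Transfer by Coupling: When does a wrong forecast cost throughput?

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-token drafter can choose its draft length by forecasting where verification will fail. Anand, Parwani and Cao (2026) showed that the excess loss of these forecasts bounds the throughput lost against the best horizon in each context. We give a simpler, self-contained proof of their theorem. We run the true and the predicted verifier on the same random numbers, so that the forecast costs nothing unless the two runs disagree. One union bound and one application of Cauchy–Schwarz then prove the theorem, under the original hypotheses and with a smaller constant. Recording where the runs first disagree halves the original constant, and we show that the halved constant is optimal.

## 1 Introduction

Speculative decoding proposes a block of tokens and lets a target model check them in order, keeping those that precede the first rejection (Leviathan et al., 2023; Chen et al., 2023). Longer blocks can yield more tokens but usually cost more. A controller must therefore choose the block length, called the *speculation horizon*.

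Anand et al. (2026) make this choice by predicting the *rejection hazard* at each position and maximizing the predicted throughput. Their main theorem converts the prediction loss of any learner into a bound on *throughput regret*. Their learning rates and the resulting speedup guarantee rest on it. The proof expands a difference of survival products, bounds the prediction error at every horizon, and then compares the selected horizon with the best one.

We avoid both the expansion and the uniform bound. The regret of a round is the mean of a single bounded function of the accepted length. It is therefore enough to couple the true and predicted lengths and ask how often they differ.

Our contributions are the following:

- **A proof by coupling.** We prove the transfer theorem in full from the definitions, using no lemma of the original paper (§4.1, with the complete proof in Appendix A).
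- **The optimal constant.** The same coupling removes the factor 2 from the original bound, and an example shows that no further reduction is possible (Appendix B).

## 2 Related Work

**Regret transfer for products of probabilities.** The theorem and its setting are due to Anand et al. (2026, Theorem 1), and we know of no other proof of it. Their argument has relatives in the analysis of label trees. Beygelzimer et al. (2009) bound the error in a product of conditional probabilities by covering a difference of boxes with slabs, which is a union bound in geometric form. Wydmuch et al. (2018) weight each node's error by the probability of reaching it, and bound decision regret by twice a uniform estimation error. We bound the regret directly, without estimating the individual products.

**Coupling and simulation lemmas.** Driving two processes with common uniform variables is a classical device (Lindvall, 1992). Bounding a difference in value by accumulated one-step errors is the idea of the simulation lemma (Kearns and Singh, 2002; Lobel and Parr, 2024). Charging a whole horizon to the first mistake is familiar from imitation learning (Ross and Bagnell, 2010). Wang and Chen (2017) prove reach-weighted error bounds for cascading bandits, and Feng and Chen (2023) use uniform thresholds to prove a related bound for causal bandits. These techniques are not ours. Our contribution is to apply them to the gap between two horizons, which simplifies the proof and determines the constant.

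## 3 Speculation and Horizon Control

We recall the model of Anand et al. (2026) in their notation. All quantities in round $t$ are conditional on the information available before drafting.

### 3.1 Survival and Hazards

Let $K$ be the largest horizon. A full draft $Y_{1:K}\sim Q_t$ has conditionals $q_{t,j}(\cdot\mid Y_{<j})$, and the target has conditionals $p_{t,j}(\cdot\mid Y_{<j})$. Positions may be arbitrarily dependent. At horizon $k$, the verifier checks $Y_1,\dots,Y_k$ until the first rejection, accepting $Y_j$ with probability

$$\alpha_{t,j}=\min\Bigl\{1,\frac{p_{t,j}(Y_j\mid Y_{<j})}{q_{t,j}(Y_j\mid Y_{<j})}\Bigr\}.$$

It commits the accepted tokens and one more. Let $e_{t,j}=e_{t,j}(Y_{<j})$ be the total variation distance between the two conditionals, so that $\mathbb E[\alpha_{t,j}\mid Y_{<j}]=1-e_{t,j}$. Put $W_{t,j}=\prod_{r\le j}\alpha_{t,r}$, with $W_{t,0}=1$.

**Definition 1 (Survival and hazard).** The acceptance survival is $s_{t,j}=\mathbb E_{Q_t}W_{t,j}$. The rejection hazard $h_{t,j}\in[0,1]$ is defined by

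$$\mathbb E_{Q_t}[W_{t,j-1}e_{t,j}]=s_{t,j-1}h_{t,j},\tag{1}$$

with $h_{t,j}=0$ if $s_{t,j-1}=0$.

Thus $s_{t,j}=\mathbb E_{Q_t}[W_{t,j-1}(1-e_{t,j})]=s_{t,j-1}(1-h_{t,j})$. The survival and the expected number of committed tokens are

$$s_{t,j}=\prod_{r=1}^j(1-h_{t,r}),\qquad G_t(k)=1+\sum_{j=1}^k s_{t,j}.\tag{2}$$

### 3.2 The Controller and Its Loss

Horizon $k\in\{1,\dots,K\}$ has expected cost $C_t(k)\ge c_{\min}>0$ and throughput $R_t(k)=G_t(k)/C_t(k)$. Let $k_t^\star$ maximize $R_t$.

A parameter $\theta$ gives pre-draft forecasts $\hat h_{\theta,t,j}\in[0,1]$. The learner uses an arbitrary $\theta_t$, and we write $\hat h_{t,j}=\hat h_{\theta_t,t,j}$. Substituting these forecasts for the hazards in (2) defines $\widehat G_t$ and $\widehat R_t=\widehat G_t/C_t$. The selected horizon $k_t$ satisfies

$$\widehat R_t(k_t)\ge\max_k\widehat R_t(k)-\xi_t\tag{3}$$

for a selection error $\xi_t\ge0$. Forecasts are scored by

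$$\ell_t(\theta)=\mathbb E_{Q_t}\sum_{j=1}^K W_{t,j-1}\bigl(e_{t,j}-\hat h_{\theta,t,j}\bigr)^2,$$

and $\ell_t^B$ denotes the score of the true hazards.

## 4 From Disagreement to Throughput Regret

We first state the theorem and the idea of its proof, and then compare the argument with the original. Complete proofs are in the appendices.

### 4.1 The transfer theorem

Given comparators $\theta^\star_{1:T}$, the regression regret, approximation error and throughput regret are

$$\mathcal R_T=\sum_{t=1}^T\bigl(\ell_t(\theta_t)-\ell_t(\theta_t^\star)\bigr),\quad \mathcal A_T=\sum_{t=1}^T\bigl(\ell_t(\theta_t^\star)-\ell_t^B\bigr),\quad \mathcal D_T=\sum_{t=1}^T\bigl(R_t(k_t^\star)-R_t(k_t)\bigr).$$

**Theorem 1 (Dynamic regret transfer).** For all comparators, and along every realization of the histories and selected horizons,

$$\mathcal D_T\le\frac{K^{3/2}}{c_{\min}}\sqrt{T(\mathcal R_T+\mathcal A_T)}+\sum_{t=1}^T\xi_t.\tag{4}$$

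The original theorem is (4) with coefficient $2\Lambda_K$, where $\Lambda_K=c_{\min}^{-1}\sqrt{K(K+1)(2K+1)/6}$. It follows for every $K\ge1$, since $K^{3/2}/c_{\min}\le\sqrt3\,\Lambda_K$.

The idea is to give each position one uniform random number. The true verifier rejects when this number is below the hazard, and the predicted verifier rejects when it is below the forecast. They can disagree only if a position is reached and its number lands between the two thresholds. At position $j$ this has probability $s_{t,j-1}|\hat h_{t,j}-h_{t,j}|$. A disagreement costs at most $K/c_{\min}$, and passing to squared errors supplies the remaining factor $\sqrt{KT}$.

**Remark 1 (Sharpness).** A late disagreement costs less than an early one. Proposition 1 uses this to lower the coefficient to $\Lambda_K$, which is optimal for every $K\ge2$.

**Remark 2 (Estimated costs).** Suppose the controller uses costs $\widehat C_t(k)\ge c_{\min}$ that are within $\delta_t^C$ of $C_t(k)$. Each predicted throughput then moves by at most $(K+1)\delta_t^C/c_{\min}^2$, so (3) holds with twice this amount added to $\xi_t$. Theorem 1 therefore also gives the estimated-cost bound of Anand et al. (2026, Remark 2).

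### 4.2 What the coupling removes

The two proofs compare as follows.

| Task | Anand et al. (2026) | This paper |
|---|---|---|
| Compare truth with forecast | A telescoping product identity for each prefix, then a reordered double sum | One union bound |
| Pass to regret | An error bound uniform over horizons, then a three-term decomposition | The range of one function |
| Pass to squared errors | Weighted Cauchy–Schwarz over positions, a sum of squares, then Cauchy–Schwarz over rounds | One Cauchy–Schwarz |
| Identify the excess loss | Their calibration lemma | The same identity, proved in one line |

The smaller constant comes from treating the two horizons together. Accepting another token never hurts either horizon, so its effects on them have opposite signs in the regret. Bounding the horizons separately adds these effects instead.

## 5 Conclusion and Future Work

Beyond the selection error, throughput regret is at most $K/c_{\min}$ times the probability that the true and predicted verifiers disagree. This observation proves the transfer theorem, and its refinement gives the best constant. The learning rates that Anand et al. (2026) derive from the theorem keep their order. Our extremal example uses a positive selection error, and we leave open the best constant for exactly greedy selection.

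## References

- E. Anand, M. R. Parwani and X. Cao. Adaptive multi-token prediction: How far should we go? arXiv:2610.28619, 2026.
- A. Beygelzimer, J. Langford, Y. Lifshits, G. Sorkin and A. Strehl. Conditional probability tree estimation analysis and algorithms. *UAI*, 2009. arXiv:0903.4217.
- C. Chen, S. Borgeaud, G. Irving, J.-B. Lespiau, L. Sifre and J. Jumper. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- S. Feng and W. Chen. Combinatorial causal bandits. *AAAI*, 2023. arXiv:2206.01995.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.
- Y. Leviathan, M. Kalman and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.
- T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.
- S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
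- S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
- Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*, 2017. arXiv:1703.01610.
- M. Wydmuch, K. Jasinska, M. Kuznetsov, R. Busa-Fekete and K. Dembczyński. A no-regret generalization of hierarchical softmax to extreme multi-label classification. *NeurIPS*, 2018. arXiv:1810.11671.

---

**Outline of the Appendices.**

- Appendix A contains the whole proof of Theorem 1.
- Appendix B determines the optimal constant and is not needed for Theorem 1.

## A Proof of the Transfer Theorem

Fix a realization, so that all hazards, forecasts, costs and selected horizons are constants. Below, $\mathbb P$ and an unsubscripted $\mathbb E$ refer only to auxiliary random numbers.

*Proof of Theorem 1.* Fix a round, drop the index $t$, and let $k$ be the selected horizon. Draw $U_1,\dots,U_K$ independently and uniformly from $[0,1]$. Let $N\in\{0,\dots,K\}$ be the length of the initial run of indices with $U_j>h_j$. Define $\widehat N$ in the same way from $\hat h$, using the same $U_j$.

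By (2), $\mathbb P(N\ge j)=s_j$, so $G(m)=1+\mathbb E\min(N,m)$, and likewise for $\widehat G$ and $\widehat N$. Hence the function

$$f(n)=\frac{1+\min(n,k^\star)}{C(k^\star)}-\frac{1+\min(n,k)}{C(k)}$$

satisfies $\mathbb Ef(N)=R(k^\star)-R(k)$, while $\mathbb Ef(\widehat N)\le\xi$ by (3). When $n$ increases by one, each fraction rises by an amount in $[0,1/c_{\min}]$, so

$$|f(N)-f(\widehat N)|\le\frac{|N-\widehat N|}{c_{\min}}\le\frac K{c_{\min}}.\tag{5}$$

If $N\ne\widehat N$, then the event

$$B_j=\{N\ge j-1,\ \text{and }U_j\text{ lies between }h_j\text{ and }\hat h_j\}$$

occurs for $j=\min(N,\widehat N)+1$. For each fixed $j$, the two conditions in $B_j$ are independent. The union bound therefore gives

$$R(k^\star)-R(k)-\xi\le\frac K{c_{\min}}\,\mathbb P(N\ne\widehat N)\le\frac K{c_{\min}}\sum_{j=1}^K s_{j-1}|\hat h_j-h_j|.$$

Sum over rounds and apply Cauchy–Schwarz to the $KT$ terms, using $s_{t,j-1}^2\le s_{t,j-1}$:

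$$\mathcal D_T-\sum_t\xi_t\le\frac K{c_{\min}}\sqrt{KT\sum_{t,j}s_{t,j-1}(\hat h_{t,j}-h_{t,j})^2}.$$

The sum under the root equals $\mathcal R_T+\mathcal A_T=\sum_t(\ell_t(\theta_t)-\ell_t^B)$, because a difference of squares and (1) give

$$\ell_t(\theta_t)-\ell_t^B=\sum_j(\hat h_{t,j}-h_{t,j})\,\mathbb E_{Q_t}\bigl[W_{t,j-1}(\hat h_{t,j}+h_{t,j}-2e_{t,j})\bigr]=\sum_j s_{t,j-1}(\hat h_{t,j}-h_{t,j})^2.\qquad\square$$

## B The Optimal Constant

For $K=1$ there is only one horizon and the regret is zero. For larger $K$, the coupling gives the exact coefficient.

**Proposition 1 (Optimal transfer constant).** Under the hypotheses of Theorem 1,

$$\mathcal D_T\le\Lambda_K\sqrt{T(\mathcal R_T+\mathcal A_T)}+\sum_{t=1}^T\xi_t.$$

For each $K\ge2$ and $c_{\min}>0$, no smaller coefficient is valid for all instances.

*Proof.* Put $S=\sum_{j=1}^K(K-j+1)^2$, so that $\Lambda_K=\sqrt S/c_{\min}$.

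*Upper bound.* If $N\ne\widehat N$ and $j=\min(N,\widehat N)+1$, then $B_j$ occurs and $|N-\widehat N|\le K-j+1$. Thus $|N-\widehat N|\le\sum_j(K-j+1)\mathbf 1_{B_j}$. The first inequality in (5) now gives

$$\mathcal D_T-\sum_t\xi_t\le\frac1{c_{\min}}\sum_{t,j}(K-j+1)\,s_{t,j-1}|\hat h_{t,j}-h_{t,j}|\le\frac{\sqrt{TS}}{c_{\min}}\sqrt{\mathcal R_T+\mathcal A_T},$$

where the last step is Cauchy–Schwarz and the final identity of Appendix A.

*Instance.* Take $T=1$ and let the draft law equal the target law, so that $e_j=h_j=0$ and $W_j=1$. For $0<\delta\le1/K$, forecast $\hat h_j=\delta(K-j+1)$. Then $\mathcal R_1+\mathcal A_1=\delta^2S$.

For $M\ge1$, set $C(K)=c_{\min}$ and $C(k)=Mc_{\min}$ for $k<K$. Horizon $K$ maximizes both $R$ and $\widehat R$. Select horizon $1$, which satisfies (3) with $\xi=\widehat R(K)-\widehat R(1)\ge0$.

*Regret.* We have $G(1)-\widehat G(1)=\delta K$. As $\delta\to0$,

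$$G(K)-\widehat G(K)=\sum_{j=1}^K\sum_{r=1}^j\hat h_r+O(\delta^2)=\delta S+O(\delta^2).$$

Therefore

$$\frac{\mathcal D_1-\xi}{\sqrt{\mathcal R_1+\mathcal A_1}}=\frac{S-K/M}{c_{\min}\sqrt S}+O(\delta).$$

Letting $\delta\to0$ and then $M\to\infty$ sends this ratio to $\Lambda_K$. $\square$
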